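# Adaptive policies for Markov control processes with unobserved disturbances: regret in the average criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces is driven by i.i.d. disturbances in $[0,1]^k$ that the controller never sees. Their density is unknown, bounded, and has smoothness $\sigma\le1$ in $L_q$. The map $F$ is known and only measurable. We assume uniform geometric ergodicity, and that the costs are dominated by a weight function with bounded second moments and bounded one-step growth.

For $\sigma/k\ge 2/q-1$ we construct a policy whose regret is at most $T^{1-\sigma/(2\sigma+2k)}$, up to logarithms. We show that this exponent is optimal in the worst case over models. For smaller $\sigma/k$ we obtain a weaker polynomial bound, and we prove that the same exponent cannot be attained when $\sigma/k<2/q-3/2$.

*Mathematics Subject Classification:* 93E35, 90C40, 62G07.
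*Keywords and phrases:* Markov control process, average cost, adaptive policy, unobserved disturbances, minimax regret.

## 1 Introduction

Let the state of a controlled system obey

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where the $\xi_t$ are independent $k$-dimensional vectors with a common unknown density $\rho$. Minjárez-Sosa [13] obtained average cost optimal adaptive policies for (1) with measurable $F$ and unbounded costs; see also [11]. These policies observe the $\xi_t$ and estimate $\rho$, which is assumed to have smoothness $1/q$ in $L_q$, with $1<q<2$. Rates for observed disturbances under Lipschitz hypotheses are given in [18].

We ask what the observation of the disturbances is worth. Performance is measured by the regret, that is, the expected cost of $T$ stages in excess of $T$ times the best stationary average cost. We consider bounded densities on $[0,1]^k$ with smoothness $\sigma\le1$ in $L_q$, under the stability conditions of Assumption 2.2.

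If the disturbances are observed, estimation and control gives regret $O(T^{1-\sigma/(2\sigma+k)})$. We show that, if only the states are observed, the minimax regret in the worst model is

$$T^{1-\sigma/(2\sigma+2k)}\quad\text{up to logarithms, provided }\ \sigma/k\ge 2/q-1.\tag{2}$$

In this range, hiding the disturbances has the effect of doubling their dimension. The range contains every $q\ge2$, and for $k=1$ it contains every smoothness class of [13]. Some restriction is needed, since (2) is false for $\sigma/k<2/q-3/2$.

The closest earlier work is that of Wan, Sinclair, Shah and Wainwright [15], on finite episodic models with effective dimension $r$. Their minimax regret grows like $r$ for hidden disturbances and like $\sqrt r$ for observed ones. Formula (2) is the nonparametric counterpart, but a reduction to finite dimension meets two obstacles.

The first is that a linear model of dimension $r$ may amplify its approximation error by $\sqrt r$ [10], [12]. For bandits with a parameter in a Hilbert ball, a ridge penalty tuned to the smoothness is a known remedy [16]. The classes of [13] are not Hilbert balls.

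The second is that the general bounds [2], [5], [14] multiply one dimension by one entropy. For $k=1$ and $\sigma=1/q$, accuracy $\Delta$ in $L_2$ takes about $\Delta^{-2}$ histogram cells, and the entropy is about $\Delta^{-q}$. Their product exceeds the quantity $\Delta^{-2q}$ that (2) requires.

Our main device is a test that estimates the fine scales of $\rho$ while treating the coarser ones as a nuisance (Lemma 3.4). The dimension of each scale is then multiplied only by the entropy of that scale and the finer ones.

Several other tools are borrowed. These are regression on functions of the next state [5], the test sets of [17], and entropy bounds by nonlinear approximation [7]. We also use the determinant argument of [1], [9], and elimination in phases with withheld responses [3], [12]. The lower bounds combine the method of [4], [8] with nearly orthogonal vectors, as in [10].

Section 2 describes the model and Section 3 develops the statistical tools. The policy is constructed in Section 4, and the lower bounds are proved in Section 5. Section 6 returns to the densities and the queue of [13].

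## 2 The control model

The state space $X$ and the action space $A$ are Borel spaces, and the set $\mathbb K$ of admissible pairs is Borel. The set $\mathbb F$ of measurable stationary policies is assumed nonempty. Put $S=[0,1]^k$. The map $F:\mathbb K\times S\to X$ and the cost $c$ are measurable and known.

We write $Q_\rho(\cdot\mid x,a)$ for the law of $F(x,a,\xi)$ when $\xi$ has density $\rho$, and $Q_\rho^f$ for the kernel under $f\in\mathbb F$. A *state-based policy* chooses an admissible $a_t$ as a measurable function of $(x_0,a_0,\dots,a_{t-1},x_t)$.

**Definition 2.1** Fix $0<\sigma\le1$, $1\le q<\infty$, $L>0$ and $M>1$. The class $\mathcal H$ consists of the densities $\rho\le M$ on $S$ such that

$$\int_{S\cap(S-z)}|\rho(s+z)-\rho(s)|^q\,ds\le L^q|z|^{\sigma q},\qquad z\in\mathbb R^k.$$

The controller knows a nonempty set $D\subset\mathcal H$ containing $\rho$, as well as the constants above and below. For a signed measure $\nu$, let $\|\nu\|_W=\int W\,d|\nu|$.

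**Assumption 2.2** There are a known measurable $W:X\to[1,\infty)$ and constants $B\ge1$, $0<\beta<1$ such that, for all $\rho\in D$ and $(x,a)\in\mathbb K$:

a) $0\le c(x,a)\le W(x)$, and $W[F(x,a,s)]\le BW(x)$ for all $s\in S$;

b) $\int W^2[F(x,a,s)]\rho(s)\,ds\le\beta W^2(x)+B$;

c) for each $f\in\mathbb F$, the kernel $Q^f_\rho$ has an invariant probability $\mu_\rho^f$, and
$$\|(Q_\rho^f)^t(\cdot\mid x)-\mu_\rho^f\|_W\le B\beta^tW(x),\qquad t\ge0.$$

**Remark 2.3** Part (a) requires the function $\varphi$ of [13] to be bounded. Parts (b) and (c) follow from Definition 5.1(c) of [13] with $p=2$. That condition states that $R=Q_\rho^f-\psi\otimes m$ is nonnegative, with
$$RW^2\le\beta_0W^2,\qquad m(W^2)=b_0,\qquad m(\psi)\ge\bar\psi>0,$$
where $m$ is a probability and $\beta_0<1$. To obtain (c), write
$$(Q^f_\rho)^t=R^t+\sum_{i+j+l=t-1}u_j\,(R^i\psi)\otimes(mR^l),$$
where $(u_j)$ is the renewal sequence of $p_n=mR^{n-1}\psi$. We have $R^tW\le\beta_0^{t/2}W$, $p_n\le b_0\beta_0^{n-1}$ and $p_1\ge\bar\psi$. By the quantitative Kendall theorem [6], the last two bounds imply that $u_j$ converges geometrically, with constants depending only on $\beta_0,b_0,\bar\psi$.

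The letter $C$ denotes constants depending only on $k,\sigma,q,L,M,B,\beta$. For a function $u$ on $\mathbb K$ we put $\mu_\rho^f(u)=\int u(x,f(x))\,\mu_\rho^f(dx)$. Parts (b) and (c) give, for every policy $\pi$,

$$E^\pi_{x,\rho}W^2(x_t)\le CW^2(x),\qquad \mu_\rho^f(W^2)\le C.\tag{3}$$

**Optimality criterion.** The average cost of $f$ is $J_\rho(f)=\mu_\rho^f(c)$. With $J_\rho^*=\inf_{f\in\mathbb F}J_\rho(f)$, the *regret* is

$$R_T(\pi,\rho,x)=E^\pi_{x,\rho}\sum_{t=0}^{T-1}c(x_t,a_t)-TJ^*_\rho .$$

We use the exponents

$$\tau=\frac\sigma k,\qquad \gamma=\min\Big\{\frac{\sigma}{2\sigma+2k},\ \frac{q\sigma}{4k}\Big\}.\tag{4}$$

The first term attains the minimum exactly when $\tau\ge2/q-1$. If $q\ge2$, replacing $q$ by $2/(1+\tau)$ enlarges $\mathcal H$ and leaves $\gamma$ unchanged. We therefore assume $q<2$ in the proofs of Sections 3 and 4.

## 3 Preliminaries

For $\theta,\theta'\in D$ define

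$$d_{\theta,\theta'}(x,a)=\frac{\|Q_\theta(\cdot\mid x,a)-Q_{\theta'}(\cdot\mid x,a)\|_W}{BW(x)}.$$

By Assumption 2.2(a), $d_{\theta,\theta'}\le\|\theta-\theta'\|_1\le2$.

**Lemma 3.1** *Let $C_0=B^2/(1-\beta)$. For $\rho,\theta\in D$ and $f\in\mathbb F$,*
$$|J_\rho(f)-J_\theta(f)|\le\|\mu_\rho^f-\mu_\theta^f\|_W\le C_0\,\mu_\rho^f(Wd_{\rho,\theta}).$$

*Proof:* The first inequality holds because $0\le c\le W$. For $|u|\le W$, put $h=\sum_{t\ge0}[(Q_\theta^f)^tu-\mu_\theta^f(u)]$. Then $|h|\le BW/(1-\beta)$ and $u-\mu_\theta^f(u)=h-Q_\theta^fh$. By the invariance of $\mu_\rho^f$,
$$\mu_\rho^f(u)-\mu_\theta^f(u)=\mu_\rho^f\big((Q_\rho^f-Q_\theta^f)h\big),$$
which gives the second inequality. ∎

Let $P_j$ be the averaging operator over the $N_j=2^{jk}$ dyadic cubes of side $2^{-j}$, and let $P_{-1}=0$. For $\rho\in\mathcal H$, Jensen's inequality gives

$$\|\rho-P_j\rho\|_q^q\le N_j\int_{|z|_\infty\le2^{-j}}L^q|z|^{\sigma q}\,dz\le CN_j^{-q\tau}.\tag{5}$$

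In particular, $\mathcal H$ is totally bounded in $L_1$.

**Remark 3.2** Suppose that the disturbances are observed. A histogram of $n$ of them has mean $L_1$ error at most $CN_j^{-\tau}+\sqrt{N_j/n}$, which is $O(n^{-\sigma/(2\sigma+k)})$ for the best $j$. At times $n=2^i$, project it on a finite $1/n$-net of $D$, and use a $1/n$-optimal stationary policy for the resulting density until time $2n$. Lemma 3.1 and Assumption 2.2(c) give regret $O(T^{1-\sigma/(2\sigma+k)})$.

**Measurements.** The density of $Q_\theta-Q_{\theta'}$ with respect to $Q_\theta+Q_{\theta'}$ has a version that is jointly measurable in $(x,a)$ and the next state $y$. Let $u(x,a,y)$ be its sign multiplied by $\min\{1,W(y)/(BW(x))\}$, and set
$$g^{x,a}_{\theta,\theta'}(s)=u(x,a,F(x,a,s)).$$
With $\langle\cdot,\cdot\rangle$ the inner product of $L_2(S)$,

$$|g^{x,a}_{\theta,\theta'}|\le1,\qquad\langle g^{x,a}_{\theta,\theta'},\theta-\theta'\rangle=d_{\theta,\theta'}(x,a).\tag{6}$$

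The number $g^{x_t,a_t}_{\theta,\theta'}(\xi_t)=u(x_t,a_t,x_{t+1})$ can be read from the transition. Its conditional mean is $\langle g^{x_t,a_t}_{\theta,\theta'},\rho\rangle$.

For the rest of this section fix $T\ge4$ and $\Delta\in[1/T,1/2]$, with $1/\Delta$ an integer. We write $U\lesssim V$ for $U\le C(\log T)^CV$.

**Lemma 3.3** *There are an integer $\ell\le C\log T$ and finite sets $Z_0,\dots,Z_\ell\subset\mathcal H$ with the following properties.*

*a) Every $\rho\in\mathcal H$ satisfies $\|\rho-P_\ell\rho\|_2\le\Delta$. For each $j\le\ell$, it also satisfies $\|(I-P_{j-1})(\rho-z)\|_2\le\Delta$ for some $z\in Z_j$.*

*b) $N_j\log(T|Z_j|)\lesssim\Delta^{2-1/\gamma}$ for all $j\le\ell$.*

*Proof:* Put $h_i=(P_i-P_{i-1})\rho$. Both $h_i$ and $\rho-P_i\rho$ are bounded by $M$, and by (5) their $L_q$ norms are at most $C_1N_i^{-\tau}$ for a constant $C_1$. Let $\ell\ge0$ be the least integer with $M^{2-q}C_1^qN_\ell^{-q\tau}\le\Delta^2/16$. Then
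$$\|\rho-P_\ell\rho\|_2\le\Delta/4,\qquad N_\ell\le C\Delta^{-2/(q\tau)}\le C\Delta^{2-1/\gamma}.$$

Let $\Delta'=\Delta/(8\ell+8)$, and define $t_i$ by $t_i^{2-q}C_1^qN_i^{-q\tau}=\Delta'^2$. Form $\tilde h_i$ by setting to zero the values of $h_i$ of modulus at most $t_i$, and rounding the others to multiples of $\Delta'$. Then $\|h_i-\tilde h_i\|_2\le2\Delta'$. Hence $(I-P_{j-1})\rho$ is within $\Delta/2$ of $\sum_{i=j}^\ell\tilde h_i$ in $L_2$. Let $Z_j$ contain one density for each value of $(\tilde h_j,\dots,\tilde h_\ell)$ that occurs. This proves (a).

By Markov's inequality, $\tilde h_i$ is nonzero on at most
$$r_i=N_i\min\{1,\ C_1^qN_i^{-q\tau}t_i^{-q}\}=N_i\min\{1,(N^*/N_i)^\nu\}$$
cubes, where $N^*=(C_1/\Delta')^{1/\tau}$ and $\nu=2q\tau/(2-q)$. Counting positions and values, we get $\log|Z_j|\lesssim\sum_{i=j}^\ell r_i$. Therefore
$$N_j\log|Z_j|\lesssim\max_{i\le\ell}N_ir_i .$$

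If $\nu\ge2$, then $N_ir_i\le (N^*)^2\lesssim\Delta^{-2/\tau}$. If $\nu<2$, then
$$N_ir_i\le(N^*)^\nu N_\ell^{2-\nu}\lesssim\Delta^{2-4/(q\tau)}.$$
Since $1/\gamma=\max\{2+2/\tau,\ 4/(q\tau)\}$, part (b) follows. ∎

**Density estimation.** Let $n=n(\Delta)$ be the least multiple of $1/\Delta$ such that

$$n\Delta^2\ge\max_{j\le\ell}N_j\log(T|Z_j|).\tag{7}$$

Thus $\Delta^{-2}\le n\lesssim\Delta^{-1/\gamma}$. For $0\le j\le\ell+1$ put
$$\lambda_j=n/N_j,\qquad\kappa_j=\Delta\sqrt{\lambda_j},\qquad\Lambda_j=I+\lambda_j(I-P_{j-1}).$$
The numbers $\kappa_j$ and the operators $\Lambda_j$ decrease with $j$. Moreover, $\kappa_j^2\ge\log(T|Z_j|)\ge1$ for $j\le\ell$.

Take $g_1,\dots,g_n$ in the unit ball of $L_2(S)$, and let $Gv=(\langle g_i,v\rangle)_{i\le n}$. Define Euclidean norms on $\mathbb R^n$ by

$$|y|_j^2=\min_{v\in L_2}\big\{|y-Gv|^2+\langle v,\Lambda_jv\rangle\big\}=y^{\top}K_jy,\qquad K_j=(I+G\Lambda_j^{-1}G^*)^{-1}.\tag{8}$$

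These norms give little weight to the part of the data that the scales coarser than $j$ can explain.

Given data $y\in\mathbb R^n$, let $\hat z_j$ minimize $|y-Gz|_j$ over $z\in Z_j$. A density $\theta\in\mathcal H$ is *accepted* if
$$|G(\theta-\hat z_j)|_j\le(M+9)\kappa_j\qquad\text{for all }j\le\ell.$$
Finally, for $0\le i\le n$, define the *widths*

$$w_i(g)=(4M+36)\Big(\Delta+\sum_{j=0}^\ell\kappa_j\langle g,V_{j,i}^{-1}g\rangle^{1/2}\Big),\qquad V_{j,i}=\Lambda_{j+1}+\sum_{i'\le i}g_{i'}\otimes g_{i'}.$$

They are nonincreasing in $i$ and do not involve $y$.

**Lemma 3.4** *a) Let $\rho\in\mathcal H$ and let the $g_i$ be fixed. Suppose the $y_i\in[-1,1]$ are independent, with means $\langle g_i,\rho\rangle$. Then $\rho$ is accepted with probability at least $1-(\ell+1)T^{-8}$.*

*b) If $\theta$ and $\theta'$ are accepted, then $|\langle g,\theta-\theta'\rangle|\le w_n(g)$ whenever $\|g\|_2\le1$.*

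*Proof:* a) Fix $j$, and take $z^*\in Z_j$ as in Lemma 3.3(a). Choosing $v=\rho-z^*$ in (8) gives
$$b:=|G(\rho-z^*)|_j\le(M^2+\kappa_j^2)^{1/2}\le(M+1)\kappa_j.$$

Let $\varepsilon=y-G\rho$. Since $0\le K_j\le I$, we have $|K_jy'|\le|y'|_j$ for every $y'$. By Hoeffding's inequality,
$$\varepsilon^\top K_jG(z-z^*)\le4\kappa_j|G(z-z^*)|_j\qquad\text{for all }z\in Z_j,$$
except with probability $|Z_j|e^{-8\kappa_j^2}\le T^{-8}$.

Put $e=|G(\rho-\hat z_j)|_j$. Expanding $|y-G\hat z_j|_j^2\le|y-Gz^*|_j^2$ gives $e^2\le b^2+8\kappa_j(e+b)$. Hence $e\le b+8\kappa_j\le(M+9)\kappa_j$.

b) Let $\delta=\theta-\theta'$ and $C_2=2M+18$. By (8), for each $j\le\ell$ there is a function $v_j$ with
$$|G(\delta-v_j)|^2+\langle v_j,\Lambda_jv_j\rangle\le C_2^2\kappa_j^2.$$
Put $v_{\ell+1}=\delta$. For $j=\ell+1$, Lemma 3.3(a) bounds the left-hand side by $M^2+4\kappa_{\ell+1}^2\le C_2^2\kappa_\ell^2$.

Since $\Lambda_{j+1}\le\Lambda_j$, the triangle inequality yields
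$$\langle v_{j+1}-v_j,\ V_{j,n}(v_{j+1}-v_j)\rangle^{1/2}\le2C_2\kappa_j,\qquad 0\le j\le\ell.$$
Also $\Lambda_0=(1+n)I$, so $\|v_0\|_2\le C_2\Delta$. Now write $\delta=v_0+\sum_{j=0}^\ell(v_{j+1}-v_j)$ and apply the Cauchy–Schwarz inequality to each term. ∎

Split $1,\dots,n$ into consecutive *blocks* of length $1/\Delta$. Let $i^-$ be the number of indices that precede the block containing $i$.

**Lemma 3.5** *For any $g_1,\dots,g_n$ in the unit ball, there is a set of $\lesssim n\Delta^2$ exceptional blocks such that the sum of $w_{i^-}(g_i)^2$ over the remaining blocks is $\lesssim n\Delta^2$.*

*Proof:* For a block $b$, let $\chi_{j,b}=\sum_{i\in b}\langle g_i,V_{j,i^-}^{-1}g_i\rangle$. The operator $\Lambda_{j+1}^{-1}V_{j,i}$ is a finite rank perturbation of the identity. Across the block $b$, its determinant is multiplied by at least $1+\chi_{j,b}$. Therefore
$$\sum_b\min\{1,\chi_{j,b}\}\le2\log\det(I+G\Lambda_{j+1}^{-1}G^*).$$

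Now $\Lambda_{j+1}^{-1}\le P_j+\lambda_{j+1}^{-1}I$, the rank of $P_j$ is $N_j$, and $\operatorname{tr}GG^*\le n$. So the last logarithm is at most
$$N_j\log(1+n)+n/\lambda_{j+1}\lesssim N_j.$$

Call $b$ exceptional if $\chi_{j,b}>1$ for some $j$. There are $\lesssim N_\ell\le n\Delta^2$ such blocks. Over the others,
$$\sum_i w_{i^-}(g_i)^2\lesssim n\Delta^2+\sum_{j\le\ell}\kappa_j^2N_j=(\ell+2)\,n\Delta^2.\qquad∎$$

## 4 An adaptive policy in the average case

Put $\eta=1/(8C_0)$. Partition $\mathcal H$ into $n_0$ *cells* of $L_1$ diameter at most $\eta$. The number $n_0$ does not depend on the horizon.

Given a horizon $T\ge4$, fix a finite $T^{-3}$-net $\Theta\subset D$ of $D$ in $L_1$. For each $\theta\in\Theta$, choose $f_\theta\in\mathbb F$ with $J_\theta(f_\theta)\le J^*_\theta+1/T$. Let $t_0$ be the least integer with $\beta^{t_0}\le T^{-2}$, and put
$$\mathcal G(x,a)=\{g^{x,a}_{\theta,\theta'}:\theta,\theta'\in\Theta\},\qquad\omega_i(x,a)=\min\Big\{\eta,\max_{g\in\mathcal G(x,a)}w_i(g)\Big\}.$$

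A *run* has an accuracy $\Delta$, an active set $\Theta'\subset\Theta$ and a reference density $\theta_0\in\Theta'$. It collects $n(\Delta)$ measurements, and its widths are built from these alone. The $i$-th measurement is obtained as follows.

1. Choose $f_i\in\{f_\theta:\theta\in\Theta'\}$ to maximize $\mu^{f}_{\theta_0}(W\omega_{i^-})$. This choice is constant on each block.
2. Use $f_i$ for $t_0$ stages, and call the resulting state $\hat x_i$.
3. Choose $g_i\in\mathcal G(\hat x_i,f_i(\hat x_i))$ to maximize $w_{i^-}$.
4. Use $f_i$ for one more stage, and call the new state $\hat x_i'$. Read from this transition the value $y_i$ of $g_i$ at the hidden disturbance.

At the end of the run, and not before, the $y_i$ are used to determine the accepted densities.

**Definition 4.1** The policy $\pi^T$ works in phases $m=1,2,\dots$, with $\Delta_m=2^{-m}$ and $\Theta_1=\Theta$. Phase $m$ makes one run for each cell, with accuracy $\Delta_m$ and active set $\Theta_m$. The reference is an element of $\Theta_m$ in that cell, or any element of $\Theta_m$ if the cell contains none.

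The set $\Theta_{m+1}$ consists of the elements of $\Theta_m$ accepted in all $n_0$ runs. If there are none, $\Theta_{m+1}=\Theta_m$. The policy $\hat\pi$ uses $\pi^4,\pi^8,\pi^{16},\dots$ in succession, each for its own horizon.

All choices are made from finite sets, with ties broken in a fixed order. Hence $\hat\pi$ is a measurable, nonrandomized, state-based policy.

**Theorem 4.2** *Let $D\subset\mathcal H$, suppose that Assumption 2.2 holds, and let $\gamma$ be given by (4). Then*
$$R_T(\hat\pi,\rho,x)\le CW(x)\,T^{1-\gamma}(\log T)^C\qquad\text{for all }\rho\in D,\ x\in X,\ T\ge2.$$
*In particular, if $\sigma/k\ge2/q-1$, the exponent is $1-\sigma/(2\sigma+2k)$.*

The proof uses an *ideal process*. In it, each $\hat x_i$ is drawn from $\mu_\rho^{f_i}$ given the preceding record of pairs $(\hat x,\hat x')$. Then $\hat x_i'$ is drawn from $Q^{f_i}_\rho(\cdot\mid\hat x_i)$.

**Lemma 4.3** *In the ideal process, except with probability $C/T$, every run of $\pi^T$ completed by time $T$ accepts $\rho$ and satisfies*

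$$\frac1n\sum_{i=1}^n\mu_\rho^{f_i}(W\omega_{i^-})\lesssim\Delta.\tag{9}$$

*Proof:* The schedule of runs is deterministic, and phase $m$ lasts at least $4^m$ stages. So every phase begun before time $T$ has $\Delta_m\ge1/T$, and Section 3 applies to it.

Fix a completed run and condition on the record that precedes it. The law of each $\hat x_i$, and the choice of $g_i$, do not depend on the states $\hat x'$ of this run. Given $\hat x_1,\dots,\hat x_n$, the $y_i$ are therefore independent, with means $\langle g_i,\rho\rangle$. Thus Lemma 3.4(a) applies.

For (9), consider adapted variables $Y_i\in[0,b]$ with conditional means $\bar Y_i$. The processes $\exp\sum(Y_i-2\bar Y_i)/b$ and $\exp\sum(\bar Y_i/2-Y_i)/b$ are supermartingales. Hence each of

$$\sum Y_i\le2\sum\bar Y_i+3b\log T,\qquad\sum\bar Y_i\le2\sum Y_i+6b\log T\tag{10}$$

fails with probability at most $T^{-3}$.

Put $W'=\min\{W,1/\Delta\}$. The first inequality, together with (3) and (7), gives
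$$\sum_{i\le n}W'(\hat x_i)^2\le Cn,\qquad\sum_{i\text{ in a block}}W'(\hat x_i)\lesssim1/\Delta\quad\text{for every block}.$$

Now take $Y_i=W'(\hat x_i)\,\omega_{i^-}(\hat x_i,f_i(\hat x_i))$, which is at most $W'(\hat x_i)\min\{1,w_{i^-}(g_i)\}$. The exceptional blocks of Lemma 3.5 contribute $\lesssim n\Delta^2/\Delta$ to $\sum Y_i$. By Cauchy–Schwarz, the others contribute $\lesssim\sqrt{n\cdot n\Delta^2}$. The second inequality in (10) then gives
$$\sum_i\mu_\rho^{f_i}(W'\omega_{i^-})\lesssim n\Delta.$$
Since $W-W'\le\Delta W^2$, inequality (9) follows from (3).

Each run fails with probability at most $CT^{-2}$, and there are at most $T$ runs. ∎

*Proof of Theorem 4.2.* It suffices to prove that

$$R_{T'}(\pi^T,\rho,x)\lesssim W(x)T^{1-\gamma}\qquad\text{for all }T'\le T.\tag{11}$$

The theorem then follows by summing over the dyadic horizons and using (3).

We may assume that $\rho\in\Theta$. Indeed, replacing $\rho$ by a nearest point of $\Theta$ changes the joint density of $T$ disturbances by at most $T^{-2}$ in $L_1$. By (3) and Cauchy–Schwarz, each expected one-stage cost changes by at most $CW(x)/T$. By Lemma 3.1, $J^*_\rho$ changes by at most $CT^{-3}$.

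*Step 1: the active models agree on the active policies.* We work in the ideal process, on the event of Lemma 4.3. Then $\rho\in\Theta_m$ for every phase begun before time $T$. Define
$$e_m=\max_{\theta,\theta'\in\Theta_m}\mu_\rho^{f_{\theta'}}\big(W\min\{\eta,d_{\rho,\theta}\}\big).$$

In a completed phase $m$, consider the run for the cell that contains $\rho$. Its reference satisfies $d_{\rho,\theta_0}\le\eta$. So Lemma 3.1 gives $\|\mu^f_\rho-\mu^f_{\theta_0}\|_W\le C_0e_m$ for every $f=f_{\theta'}$ with $\theta'\in\Theta_m$.

For every such $f$ and every $i$, the bounds $\omega_n\le\omega_{i^-}\le\eta$ and the choice of $f_i$ yield
$$\mu_\rho^f(W\omega_n)\le\mu_{\theta_0}^f(W\omega_{i^-})+\eta C_0e_m\le\mu_\rho^{f_i}(W\omega_{i^-})+2\eta C_0e_m.$$

By (6) and Lemma 3.4(b), each $\theta\in\Theta_{m+1}$ satisfies $\min\{\eta,d_{\rho,\theta}\}\le\omega_n$. Averaging over $i$ and using (9), we obtain
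$$e_{m+1}\le C(\log T)^C\Delta_m+e_m/4.$$
As $e_1\le C$, induction gives $e_m\lesssim\Delta_m$.

*Step 2: the active policies are nearly optimal.* We have $d_{\rho,\theta}\le(2/\eta)\min\{\eta,d_{\rho,\theta}\}$. Hence, by Lemma 3.1,
$$|J_\rho(f_{\theta'})-J_\theta(f_{\theta'})|\lesssim\Delta_m,\qquad\theta,\theta'\in\Theta_m.$$
Apply this with $\theta'=\theta$ and with $\theta'=\rho$. Since $J_\theta(f_\theta)\le J_\theta(f_\rho)+1/T$, we get $J_\rho(f_\theta)-J_\rho^*\lesssim\Delta_m$ for all $\theta\in\Theta_m$.

Let $f^{(t)}$ be the stationary policy in force at time $t$, and let $T_m$ be the time spent in phase $m$ before $T'$. Then $T_m\lesssim\Delta_m^{-1/\gamma}$ and $\sum_mT_m\le T$. Splitting the sum at $\Delta_m=T^{-\gamma}$ gives

$$U:=\sum_{t<T'}\big[J_\rho(f^{(t)})-J_\rho^*\big]\lesssim\sum_m\Delta_mT_m\lesssim T^{1-\gamma}.\tag{12}$$

*Step 3: return to the real process.* In the real process, $\hat x_i$ has conditional law $(Q_\rho^{f_i})^{t_0}$, started from the last recorded state. By Assumption 2.2(c) and (3), the real and ideal laws of the record up to time $T$ differ in total variation by at most
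$$CT\beta^{t_0}W(x)\le CW(x)/T.$$
The variable $U$ is a function of the record, with values in $[0,CT]$. So its real expectation is $\lesssim W(x)T^{1-\gamma}$.

Finally, within each block the policy is stationary. By Assumption 2.2(c) and (3), the expected sum of $c(x_t,a_t)-J_\rho(f^{(t)})$ over a block, or an initial part of it, is at most $CW(x)$. At most $1+\sum_m\Delta_mT_m$ blocks begin before $T'$. Together with (12), this proves (11). ∎

## 5 Lower bounds

**Theorem 5.1** *For all sufficiently large $T$, each statement below holds in some model with $X=\{0,1\}$, finitely many actions and $c(x,a)=x$. The models depend on $T$ and satisfy Assumption 2.2 with $D=\mathcal H$, $W=1$, $B=2$, $\beta=1/2$. The bounds hold for every $x$ and every state-based policy $\pi$, even a randomized one.*

*a) $\sup_{\rho\in\mathcal H}R_T(\pi,\rho,x)\ge C^{-1}T^{1-\sigma/(2\sigma+2k)}$.*

*b) If $\tau<2/q-3/2$, then $\sup_{\rho\in\mathcal H}R_T(\pi,\rho,x)\ge T^{1-\gamma'}/(C\log T)$, where*
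$$\frac1{\gamma'}=2+\frac{(2-q\tau)(1+2\tau)}{\tau(1+q\tau)},\qquad\gamma'<\frac{\sigma}{2\sigma+2k}.$$

We first recall the standard bandit estimate [4], [8].

**Lemma 5.2** *Let $X=\{0,1\}$, $c(x,a)=x$ and $A=\{1,\dots,K\}^r$, with $K\ge2$. Let $0<2\Delta\le p_0\le1/2$. Suppose that, under a parameter $\theta\in A$, action $a$ leads to state $1$ with probability*

$$p_0-\frac\Delta r\,\#\{b:a_b=\theta_b\}.\tag{13}$$

*If $32\Delta^2T\le p_0Kr^2$, then every state-based policy has regret at least $\Delta(T-1)/4-1$ for some $\theta$.*

*Proof:* Let $n_{b,i}$ count the times $t\le T-2$ at which the $b$-th coordinate of the action is $i$. The optimal average cost is $p_0-\Delta$, so the regret is at least
$$-1+\frac\Delta r\sum_b\big(T-1-E_\theta n_{b,\theta_b}\big).$$

Fix $b$ and the other coordinates of $\theta$. Let $\mathbb P_i$ be the law of the history when $\theta_b=i$. Let $\mathbb P_0$ be the law when the $b$-th term is deleted from (13). The relative entropy of $\mathbb P_0$ with respect to $\mathbb P_i$ is at most $4\Delta^2E_0n_{b,i}/(p_0r^2)$. The inequalities of Pinsker and Jensen give
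$$\frac1K\sum_iE_in_{b,i}\le(T-1)\Big(\frac1K+\sqrt{\frac{2\Delta^2T}{p_0Kr^2}}\Big)\le\frac34(T-1).$$
Averaging over $\theta$ finishes the proof. ∎

*Proof of Theorem 5.1.* We realize (13) with densities that have two scales. The coarse scale carries the gain of a correct coordinate. The fine scale cancels the information that an incorrect coordinate would reveal.

Fix a Lipschitz function $h$ on $\mathbb R^k$ that vanishes outside $S$, with $|h|\le1$ and $\int h=0$. We require it to equal $1$ and $-1$, respectively, on two boxes of the same volume $v_0\le1/(4M)$. For a cube $I$, let $h_I$ be $h$ translated and dilated to $I$.

Take $u_1,\dots,u_K\in\{-1,1\}^m$ with $|u_i\cdot u_{i'}|\le\zeta m$ for $i\ne i'$. In one half of $S$, place $rm$ disjoint equal cubes $I_{b,l}$ of total volume $4^{-k}$. In the other half, place $rK$ disjoint equal cubes $I'_{b,i}$ of the same total volume. Set
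$$\rho_\theta=1+\alpha\sum_{b,l}u_{\theta_b,l}\,h_{I_{b,l}}+\alpha'\sum_bh_{I'_{b,\theta_b}}.$$

A signed sum of bumps on disjoint cubes of side $\delta$ and total volume $V$ has $L_q$ modulus of continuity at most $CV^{1/q}(|z|/\delta)^\sigma$. So there is a constant $c_0\in(0,1/2]$ such that all the $\rho_\theta$ belong to $\mathcal H$ when
$$\alpha=c_0(rm)^{-\tau},\qquad\alpha'=c_0\min\{1,K^{1/q}(rK)^{-\tau}\}.$$

Given an action $a$, attach to the cubes the numbers
$$t(I_{b,l})=-u_{a_b,l},\qquad t(I'_{b,i})=\frac{\alpha K}{\alpha'm}\,(u_{a_b}\cdot u_i)\,1_{\{i\ne a_b\}}.$$
These lie in $[-1,1]$ provided that

$$\alpha K\zeta\le\alpha'.\tag{14}$$

Let the set $S_a$ contain, in each cube $I$, a fraction $(1+t(I))/2$ of the positive box and a fraction $(1-t(I))/2$ of the negative box. Then $|S_a\cap I|=v_0|I|$ and $\int_{S_a}h_I=t(I)v_0|I|$.

Define $F(x,a,s)=1_{S_a}(s)$. In $\int_{S_a}\rho_\theta$, the coarse and fine contributions of the index $b$ cancel when $a_b\ne\theta_b$. We obtain (13) with
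$$p_0=2v_04^{-k},\qquad\Delta=\alpha p_0/2.$$
Since $|S_a|=p_0\le1/(2M)$, every $\rho\in\mathcal H$ leads to state $0$ with probability at least $1/2$. This gives Assumption 2.2.

a) Take $K=m=2$, $u_1=(1,1)$ and $u_2=(1,-1)$, so that (14) holds with $\zeta=0$. Let $r=\lceil T^{1/(2+2\tau)}\rceil$. Then $32\Delta^2T\le2p_0^2r^{-2\tau}T\le p_0Kr^2$, and $\Delta\ge C^{-1}T^{-\tau/(2+2\tau)}$. Lemma 5.2 gives the claim.

b) Here $q\tau<1/2$. For large $K$, take
$$r=\lfloor K^{1/(q\tau)-1}\rfloor,\qquad m=\big\lceil(4K^2r^{-2\tau}\log K)^{1/(1+2\tau)}\big\rceil,\qquad\zeta=\sqrt{4m^{-1}\log K}.$$
The vectors $u_i$ exist, because for independent random signs each pair fails with probability at most $2K^{-2}$. The choice of $r$ gives $\alpha'=c_0$, and the choice of $m$ gives (14).

Since $K^2r^{-2\tau}\ge1$, the product $rm$ has order $(rK^2\log K)^{1/(1+2\tau)}$. Consequently
$$\frac{K^{-e_1}}{C\log K}\le\Delta\le CK^{-e_1},\qquad Kr^2\ge\frac{K^{e_2}}C,$$
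where
$$e_1=\frac{1+q\tau}{q(1+2\tau)},\qquad e_2=\frac{2-q\tau}{q\tau}.$$

Lemma 5.2 therefore applies with $K=\lceil(C'T)^{1/(2e_1+e_2)}\rceil$, for a large constant $C'$. It gives the stated bound, because $\gamma'=e_1/(2e_1+e_2)$. Finally, $1/\gamma'>2+2/\tau$ is equivalent to $3q+2q\tau<4$, which is the hypothesis. ∎

## 6 Example

For densities on $S$ bounded by $M$, the smoothness condition of [13] is Definition 2.1 with $\sigma=1/q$, up to the value of $L$. If $k\le1/(2-q)$, Theorems 4.2 and 5.1(a) show that the worst-case minimax regret with hidden disturbances is
$$T^{1-1/(2qk+2)}$$
up to logarithms. With observed disturbances, Remark 3.2 gives $O(T^{1-1/(qk+2)})$. For $k\ge3$ and $q<(4k-2)/(3k)$, Theorem 5.1(b) shows that the hidden case is strictly harder than the displayed formula.

The endpoint $k=q=\sigma=1$ consists of densities of bounded variation. There the minimax regret with hidden disturbances is $T^{3/4}$ up to logarithms, against $O(T^{2/3})$ with observed ones.

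Now take the queue of [13],
$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad 0<a_t\le\vartheta,$$
with interarrival times in $[0,1]$. A controller who records only waiting times loses $\xi_t$ whenever the next customer finds the server idle. Let $W(x)=e^{\lambda x}$ with $\lambda>0$, and let $c$ be any measurable cost with $0\le c\le W$. For some $\beta_0<1$, put
$$D=\Big\{\rho\in\mathcal H:\int e^{2\lambda(\vartheta-s)}\rho(s)\,ds\le\beta_0\Big\}.$$

Assumption 2.2(a) holds because $W[F(x,a,s)]\le e^{\lambda\vartheta}W(x)$. Remark 2.3 applies with $m=\delta_0$ and $\psi(x)=P(\xi\ge x+f(x))$. Indeed, $RW^2\le\beta_0W^2$, and Markov's inequality gives $m(\psi)\ge P(\xi\ge\vartheta)\ge1-\beta_0$.

So, for $\sigma=1/q$, the waiting times alone suffice for regret at most $T^{1-1/(2q+2)}$, up to logarithms. We do not claim that this rate is optimal for this particular system.

## 7 Concluding remarks

The exponent in Remark 3.2 does not involve $q$. With hidden disturbances the optimal exponent does depend on $q$: when $\sigma/k<1/2$, it is strictly larger for $q=1$ than for $q=2$. In the construction of Section 5, a part of the density too small to matter for the cost conceals the part that does matter. For $\sigma/k<2/q-1$, our upper and lower bounds do not meet, and the exact exponent remains open.

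Our stability and tail hypotheses are stronger than those of [13]. We have not treated unbounded disturbances, unbounded $\varphi$, moments of order $p<2$, or the discounted criterion. The results concern the information available to the controller, and we make no claim about the cost of computing $\hat\pi$.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS, 2011.

[2] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Online-to-confidence-set conversions and application to sparse stochastic bandits*, AISTATS, 2012.

[3] P. Auer, *Using confidence bounds for exploitation-exploration trade-offs*, J. Mach. Learn. Res., 3 (2002), 397–422.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund and R.E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput., 32 (2002), 48–77.

[5] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L.F. Yang, *Model-based reinforcement learning with value-targeted regression*, ICML, 2020.

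[6] P.H. Baxendale, *Renewal theory and computable convergence rates for geometrically ergodic Markov chains*, Ann. Appl. Probab., 15 (2005), 700–738.

[7] M.Sh. Birman and M.Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), 295–317.

[8] A. Cohen, T. Hazan and T. Koren, *Tight bounds for bandit combinatorial optimization*, COLT, 2017.

[9] V. Dani, T.P. Hayes and S.M. Kakade, *Stochastic linear optimization under bandit feedback*, COLT, 2008.

[10] S.S. Du, S.M. Kakade, R. Wang and L.F. Yang, *Is a good representation sufficient for sample efficient reinforcement learning?*, ICLR, 2020.

[11] E.I. Gordienko and J.A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: average criterion*, Math. Methods Oper. Res., 48 (1998), 37–55.

[12] T. Lattimore, C. Szepesvári and G. Weisz, *Learning with good feature representations in bandits and in RL with a generative model*, ICML, 2020.

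[13] J.A. Minjárez-Sosa, *Adaptive policies for discrete-time Markov control processes with unbounded costs: average and discounted criteria*, Morfismos, 3 (1999), no. 1, 41–67.

[14] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, NeurIPS, 2013.

[15] J. Wan, S.R. Sinclair, D. Shah and M.J. Wainwright, *Exploiting exogenous structure for sample-efficient reinforcement learning*, arXiv:2409.14557.

[16] J. Whitehouse, Z.S. Wu and A. Ramdas, *On the sublinear regret of GP-UCB*, NeurIPS, 2023.

[17] Y.G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist., 13 (1985), 768–774.

[18] Y. Zhou, Y. Song and S. Yüksel, *Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs*, arXiv:2410.14116.
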